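# Private Networked Learning of Nonsmooth Linear Models with Bounded Predictions at Rate $1/n^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networked federated learning of linear models with convex Lipschitz losses and bounded predictions, such as least absolute deviation, quantile and hinge-loss fitting. Any public convex regularizer and compact convex constraint set are allowed. The complete transcript must satisfy record-level zero-concentrated differential privacy (zCDP).

We give an algorithm whose expected excess loss after $n$ rounds on a network of diameter $D$ is $O((D/n)^2)$ plus a privacy term. It needs neither smoothness nor strong convexity, and the constant is independent of the dimension and of the number of records. Clients exchange noisy gradients and $O(\log n)$ noisy weighted Gram matrices. Suppose that features and models lie in the unit ball of $\mathbb R^P$, and that $K$ clients each have $M$ records and total budget $\varphi$. The privacy term is then $O(\sqrt{P+\log n}/(M\sqrt{K\varphi}))$, and an error $\alpha$ of this order is reached in $O(D\alpha^{-1/2})$ rounds. Earlier private methods for nonsmooth losses use $\widetilde O(1/\alpha)$ aggregations.

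We also prove that no zCDP protocol improves the term $(D/n)^2$ over the bounded-prediction class, whatever its message length and computation. This lower bound uses least absolute deviation over a specially constructed polytope. It requires sufficiently many clients and a network with two large, distant groups of clients. It does not establish tightness in the unit-ball case.

**Keywords:** Federated learning, differential privacy, nonsmooth linear models, reweighted least squares, round complexity.

## 1. Introduction

In networked federated learning, clients fit a common model by talking only to their neighbors. Each exchange has a latency, so a basic question is how small the error can be after $n$ rounds. The question is hardest for nonsmooth objectives, which include robust regression and support vector machines.

When the records are sensitive, the messages must also be private. Gauthier, Gratton, Venkategowda and Werner [1] pose this problem under zCDP [2], against an adversary who collects every message. They propose a linearized ADMM with decreasing Gaussian noise and state an $O(1/n)$ rate under additional assumptions. Their total privacy budget grows geometrically with $n$. All of their test problems are linear models, and their example of a nonsmooth loss is least absolute deviation. We ask for the best possible rate for such losses when the total budget is fixed.

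Earlier work falls into three groups. The first treats private learning without a trusted server. Lowy and Razaviyayn [3] identify the optimal excess risk $\alpha$, up to logarithms, among sequentially interactive and compositional protocols. Gao, Lowy, Zhou and Wright [4] attain it with heterogeneous data in $\widetilde O(\alpha^{-1/2})$ rounds for smooth losses and $\widetilde O(\alpha^{-1})$ rounds for nonsmooth losses. Private preconditioning of linear models is analyzed in [5] for losses whose curvature is bounded above and below.

The second group is nonprivate. Smoothing [6] gives $O(1/\alpha)$ iterations. Ball acceleration [7], applied to a smoothed linear model, gives $\widetilde O(\alpha^{-2/3})$ linear system solves. The bounds for reweighted least squares in [8] grow with the cube root of the number of records. The closest precedent for our exponent is the unit-capacity maximum flow method of Kathuria, Liu and Sidford [9]. It reaches per-edge accuracy $\alpha\approx|E|^{-2/3}$ in about $\alpha^{-1/2}$ steps, each of which solves a nonlinear flow problem.

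The third group proves lower bounds. For general convex local objectives, $\Omega(1/\alpha)$ rounds are necessary under span-type restrictions on the algorithm [10, 11]. For linear models, Dagan and Feldman [12] rule out sample-efficient one-round locally private protocols.

This paper makes two contributions for linear models with convex Lipschitz losses and bounded predictions.

1. We obtain optimization error $O((D/n)^2)$ under a fixed zCDP budget (Theorems I and II). In the unit-ball setting, this gives the risk of [4], up to logarithms, in the number of aggregations that [4] needs for smooth losses (Corollary I). To our knowledge, the dimension-free rate is new even without noise.
2. We prove a lower bound of the same order for all zCDP protocols (Theorem III and Corollary II). It uses a constructed polytope, sufficiently many clients, and two large groups of clients at distance $\Omega(D)$.

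The algorithm smooths each loss at a scale set by its current residual and preconditions with the corresponding weighted Gram matrix. The difficulty is that a record with a small current residual and a large optimal residual makes the optimum distant in this metric. We give the smoothed loss a logarithmic tail and show that the accelerated method then reduces this distance together with the error. The tail is the barrier smoothing of interior point methods, and the inner loop is the optimistic averaging scheme of [13, 14]. The new step is the joint contraction of error and distance.

Section 2 presents the algorithm. Sections 3 and 4 analyze its privacy and convergence, and Section 5 gives the lower bound.

*Mathematical notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|w\|_S^2=w^{\mathsf T}Sw$. The symbol $\preceq$ denotes the semidefinite order, and $\mathrm D_\alpha$ the Rényi divergence of order $\alpha$. The letter $C$ denotes positive absolute constants that may change from line to line.

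## 2. Reweighted Private Networked Federated Learning

### 2.1. Distributed Empirical Risk Minimization

There are $K\ge2$ clients on a known connected undirected graph of diameter $D$. Client $k$ holds $M_k$ records $(x_{k,i},y_{k,i})$ with $x_{k,i}\in\mathbb R^P$. The goal is to minimize

$$F(w)=\frac1K\sum_{k=1}^K\frac1{M_k}\sum_{i=1}^{M_k}\ell(x_{k,i}^{\mathsf T}w;y_{k,i})+R(w),\qquad w\in\mathcal W. \tag{1}$$

We write $e(w)=F(w)-\min_{\mathcal W}F$.

**Assumption 1.** *Each $\ell(\cdot\,;y)$ is convex and $1$-Lipschitz on $\mathbb R$. The set $\mathcal W$ is compact and convex, and $R$ is convex and continuous on it. Both $\mathcal W$ and $R$ are public.*

**Assumption 2.** *Every admissible record and every $w\in\mathcal W$ satisfy $\|x\|\le1$, $|x^{\mathsf T}w|\le1$ and $\|w\|\le\Delta$, where $\Delta\ge1$.*

The *unit-ball setting* is the case $\Delta=1$. There the bound on predictions is automatic. The regularizer may be, for example, the elastic net penalty.

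In one round, each client sends arbitrary messages to its neighbors. These may depend on its records, its independent private coins, public coins, and messages received earlier. The *transcript* $\Pi$ consists of all messages and public coins. The output $\widehat w\in\mathcal W$ is a function of $\Pi$.

### 2.2. Residual-Dependent Smoothing

We begin with two reductions. First, the data term in (1) varies by at most $2$ on $\mathcal W$. All minimizers therefore lie in the public convex set $\{w\in\mathcal W:R(w)\le\min_{\mathcal W}R+2\}$. The algorithm replaces $\mathcal W$ by this set.

Second, let $\nu_y$ be the probability measure on $[-1,1]$ whose distribution function on $[-1,1)$ is $(1+\ell'_+(t;y))/2$. Comparing right derivatives shows that $\ell(t;y)-\int|t-\zeta|\,\nu_y(d\zeta)$ is constant on $[-1,1]$.

Let $\operatorname{Av}_k$ denote the average over the records of client $k$ and over $\zeta\sim\nu_y$. Put $\operatorname{Av}=K^{-1}\sum_k\operatorname{Av}_k$, and define the residual $r(w)=x^{\mathsf T}w-\zeta$. After dropping a constant,

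$$F(w)=\operatorname{Av}|r(w)|+R(w),\qquad |r(w)|\le2\ \text{ on }\mathcal W.$$

For $0<\mu\le1$, set

$$\psi(r)=|r|-\mu\log(1+|r|/\mu).$$

Given a public center $c\in\mathcal W$, each residual receives its own width $a=|r(c)|/2$. Its surrogate loss $g$ is defined by

$$g'(r)=\frac{r}{\max\{|r|,a\}+\mu},\qquad g(a)=\psi(a). \tag{2}$$

The surrogate objective and its Gram matrix are

$$G(w)=\operatorname{Av}\,g(r(w)),\qquad H=\operatorname{Av}\frac{xx^{\mathsf T}}{a+\mu}.$$

### 2.3. Privacy Preservation

Clients perturb their local contributions to $H$ and $\nabla G$ before sending them. An *aggregation* sums these releases along a breadth-first spanning tree and returns their average to all clients. It takes at most $2D$ rounds.

Let $\varphi_k>0$ be the total budget of client $k$. As in [1], later steps receive geometrically larger budgets, but here the total is fixed. For $J$ phases, put

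$$\tau=0.95,\qquad \sigma^2=\frac1{K^2}\sum_{k=1}^K\frac1{M_k^2\varphi_k},\qquad \gamma=\sigma\sqrt{P+J},\qquad A_t=\frac{t(t+1)}2 .$$

---

**Algorithm 1.** Start from any public $c\in\mathcal W$. For phases $j=0,\dots,J-1$, set

$$\mu=\tau^j,\qquad T=2\lceil32/\sqrt\mu\rceil,\qquad \beta=(1-\tau)\tau^{J-1-j},\qquad \lambda=\frac{6\gamma}{\mu\sqrt\beta},$$

and perform the following steps.

1. Client $k$ releases $\operatorname{Av}_k[xx^{\mathsf T}/(a+\mu)]$ with independent $\mathcal N(0,4/(\mu^2\beta\varphi_kM_k^2))$ noise in each entry. Aggregate, take the symmetric part, and add $2\lambda I$ to obtain $S$. If $S\succeq\lambda I$ fails, end the phase with $c$ unchanged.

2. Set $w_1=c$. For $t=1,\dots,T$:
   - If $t\ge2$, every client computes
   $$z_t=\arg\min_{z\in\mathcal W}\Big\{\Big\langle\sum_{i=2}^{t-1}i\,\widehat g_i+t\,\widehat g_{t-1},\,z\Big\rangle+(A_t-1)R(z)+4\|z-c\|_S^2\Big\},$$
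   $$w_t=\frac{A_{t-1}w_{t-1}+t z_t}{A_t}.$$
   - Client $k$ releases $\operatorname{Av}_k[g'(r(w_t))\,x]$ with independent $\mathcal N(0,4T/(\beta\varphi_kM_k^2))$ noise in each entry. Aggregate to obtain $\widehat g_t$.

3. Using a public coin, draw $t$ uniformly from $\{T/2+1,\dots,T\}$ and replace $c$ by $w_t$.

Output the final center as $\widehat w$.

---

The minimization in Step 2 involves only public quantities. A phase uses at most $2D(T+1)$ rounds. Given $n$, we take the largest $J$ for which these round counts sum to at most $n$.

## 3. Privacy Analysis

**Definition I.** *A protocol is $(\varphi_k)_k$-zCDP if $\mathrm D_\alpha(\Pi\,\|\,\Pi')\le\alpha\varphi_k$ for every $\alpha>1$ and every two admissible inputs that differ in one record of client $k$. We write $\varphi$-zCDP when all budgets equal $\varphi$.*

We use three facts from [2]. Adding $\mathcal N(0,v)$ noise to each coordinate of a statistic with $\ell_2$-sensitivity $s$ is $s^2/(2v)$-zCDP. Budgets add under adaptive composition. Post-processing does not increase a budget.

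**Theorem I.** *Under Assumptions 1 and 2, Algorithm 1 is $(\varphi_k)_k$-zCDP.*

*Proof.* Condition on the earlier releases and public coins. Each record's contribution then depends on that record alone. Since $\|x\|\le1$ and $|g'|\le1$, the matrix of client $k$ has Frobenius sensitivity at most $2/(\mu M_k)$. Each gradient has sensitivity at most $2/M_k$.

The matrix thus costs $\beta\varphi_k/2$, and each of the $T$ gradients costs $\beta\varphi_k/(2T)$. The conditional laws of the other clients' releases do not depend on client $k$'s records. The values of $\beta$ sum to at most $1$, and the transcript is a function of the releases and public coins. ∎

By [2], client $k$ also has $(\varphi_k+2\sqrt{\varphi_k\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.

## 4. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. The data are fixed, and expectations are over the algorithm's randomness, except in Corollary I.

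### 4.1. Alternative Representation

We measure progress with the smoothed objective

$$F_\mu(w)=\operatorname{Av}\,\psi(r(w))+R(w),\qquad d_\mu(w)=F_\mu(w)-\min_{\mathcal W}F_\mu .$$

Let $w_\mu^*$ minimize $F_\mu$. For a comparison point $v\in\mathcal W$, define

$$\kappa_\mu(w;v)=\operatorname{Av}\frac{\mu\,|r(v)|}{|r(w)|+\mu}.$$

This quantity is large when residuals that are small at $w$ are large at $v$. It is nondecreasing in $\mu$. On $\mathcal W$ we have $0\le\kappa_\mu\le2$ and $0\le d_\mu\le4$.

**Lemma I.** *The function $G$ is convex and $1$-smooth with respect to $\|\cdot\|_H$ on $\mathbb R^P$. On $\mathcal W$ we have $G+R\ge F_\mu$, with equality at $c$. For $v,w\in\mathcal W$ and $u=(c+v)/2$,*

$$G(w)+\langle\nabla G(w),u-w\rangle+R(u)\le F_\mu(c)-\frac{F(c)-F(v)}2+\mu-\frac{\kappa_\mu(w;v)}2, \tag{3}$$

$$\|u-c\|_H^2\le\frac{\kappa_\mu(c;v)}\mu+1. \tag{4}$$

*Proof.* See Appendix A.

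Inequality (4) shows that $\kappa_\mu$ controls the distance to be travelled in a phase. The last term of (3) will control $\kappa_\mu$ at the next center.

**Lemma II.** *For $c\in\mathcal W$ and $0<\mu\le1$:*

*(a) $e(c)\le2d_\mu(c)+2\mu$. In particular, $e(w_\mu^*)\le2\mu$.*

*(b) $F(c)-F(w_\mu^*)\ge d_\mu(c)-\kappa_\mu(c;w_\mu^*)/128-5\mu$.*

*(c) $d_{\tau\mu}(c)\le1.05\,d_\mu(c)+\mu$.*

*Proof.* See Appendix B.

### 4.2. Convergence Proof

Write $\widehat g_t=\nabla G(w_t)+\xi_t$. Within a phase, the $\xi_t$ are independent and centered, with

$$V:=\mathbb E\|\xi_t\|^2=4TP\sigma^2/\beta .$$

The next lemma is the analysis of [13, 14], with the tangent planes kept in the bound.

**Lemma III.** *Condition on $c$ and on a matrix $S$ with $S\succeq H$ and $S\succeq\lambda I$. For fixed $u\in\mathcal W$ and $2\le t\le T$,*

$$\begin{aligned}A_t\,\mathbb E[G(w_t)+R(w_t)]\le{}&G(c)+R(c)+\sum_{i=2}^t i\,\mathbb E\big[G(w_i)+\langle\nabla G(w_i),u-w_i\rangle+R(u)\big]\\&+4\|u-c\|_S^2+\frac{A_tTV}{4\lambda}.\end{aligned}$$

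*Proof.* See Appendix C.

Together, the three lemmas describe one phase.

**Lemma IV.** *Let a phase start at $c$ and end at $c^+$, and put $\varepsilon=\mu+\Delta^2\gamma/\sqrt\beta$. Conditionally on $c$, for every fixed $v\in\mathcal W$ with $e(v)\le2\mu$,*

$$\mathbb E\,d_\mu(c^+)\le\tfrac23d_\mu(c)+\tfrac1{64}\kappa_\mu(c;w_\mu^*)+C\varepsilon,$$

$$\mathbb E\,\kappa_\mu(c^+;v)\le4d_\mu(c)+\tfrac1{32}\kappa_\mu(c;v)+C\varepsilon.$$

*Proof.* See Appendix D.

**Theorem II.** *Under Assumptions 1 and 2, for every data set and every $n\ge1$, Algorithm 1 uses at most $n$ rounds and satisfies*

$$\mathbb E\,F(\widehat w)-\min_{\mathcal W}F\le C\left[\Big(\frac Dn\Big)^2+\Delta^2\sigma\sqrt{P+\log(2+n/D)}\right]. \tag{5}$$

*It aggregates $O(n/D)$ vectors in $\mathbb R^P$ and $O(\log(2+n/D))$ matrices in $\mathbb R^{P\times P}$.*

*Proof.* Let $c_j$ be the center after $j$ phases. Put $\mu_j=\tau^j$, and let $\varepsilon_j$ be the value of $\varepsilon$ in phase $j$. Define

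$$X_j=\mathbb E\,d_{\mu_j}(c_j),\qquad Y_j=\sup_{v:\,e(v)\le2\mu_j}\mathbb E\,\kappa_{\mu_j}(c_j;v).$$

The set in the supremum is deterministic and shrinks with $j$. By Lemma II(a), it contains $w_{\mu_j}^*$. Lemma IV, Lemma II(c) and the monotonicity of $\kappa_\mu$ in $\mu$ give

$$X_{j+1}\le0.7X_j+\tfrac{1.05}{64}Y_j+C\varepsilon_j,\qquad Y_{j+1}\le4X_j+\tfrac1{32}Y_j+C\varepsilon_j .$$

Since $1.05/64+1/1280<0.8/40$, the potential $\Psi_j=X_j+Y_j/40$ satisfies

$$\Psi_{j+1}\le0.8\,\Psi_j+C\varepsilon_j,\qquad \Psi_0\le5.$$

Because $0.8<\tau$, summing the geometric series gives

$$\Psi_J\le5(0.8)^J+C\sum_{i=0}^{J-1}(0.8)^i\big(\tau^{J-1-i}+\Delta^2\gamma\,\tau^{-i/2}\big)\le C(\tau^J+\Delta^2\gamma).$$

By Lemma II(a), the same bound holds for $\mathbb E\,e(c_J)$.

Finally, phase $j$ has $64\tau^{-j/2}\le T\le66\tau^{-j/2}$. As $J+1$ phases do not fit in $n$ rounds, $\tau^J\le C(D/n)^2$. As $J$ phases do fit, $J\le C\log(2+n/D)$. ∎

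### 4.3. Privacy Accuracy Trade-off

With $M_k=M$ and $\varphi_k=\varphi$, we have $\sigma=1/(M\sqrt{K\varphi})$. In the unit-ball setting, (5) yields the following population guarantee. The population risk at a fixed $w$ is the expectation of (1) over the data.

**Corollary I.** *Let Assumptions 1 and 2 hold with $\Delta=1$, $M_k=M$ and $\varphi_k=\varphi$. Let the records be independent, with possibly different distributions. Suppose that*

$$\alpha:=\frac1{\sqrt{KM}}+\frac{\sqrt{P+\log(KM)}}{M\sqrt{K\varphi}}\le1 .$$

*Then Algorithm 1 has expected excess population risk $O(\alpha)$ after $n=\lceil D\alpha^{-1/2}\rceil$ rounds.*

*Proof.* Subtract $\ell(0;y)$ from each loss, which does not change excess risks. Symmetrization and the contraction inequality [15, Ch. 26] bound the expected supremum of population risk minus $F$ by

$$\frac2{KM}\,\mathbb E\Big\|\sum_{k,i}\epsilon_{k,i}x_{k,i}\Big\|\le\frac2{\sqrt{KM}},$$

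where the $\epsilon_{k,i}$ are independent uniform signs. Add (5). ∎

For $\varphi\asymp\epsilon^2/\log(1/\delta)$, this is the risk obtained in [3, 4], up to logarithms. On a star, the round count for nonsmooth linear models falls from the $\widetilde O(\alpha^{-1})$ of [4] to $O(\alpha^{-1/2})$.

## 5. Optimality of the Rate

We now show that the first term of (5) is necessary under Assumptions 1 and 2. Protocols may be fully interactive, with unlimited computation and message length.

**Theorem III.** *Let $M_k=M$ and $\varphi_k=\varphi$. Suppose that the graph contains two sets of at least $\vartheta K$ clients each, at distance $D_0\ge1$ from each other. Put $m=2\lceil n/D_0\rceil+1$, and assume $\vartheta KM\ge m$. For every even $L\ge2$, there are a dimension*

$$P\le(mML)^C(Ke^\varphi)^{12/L},$$

*a polytope $\mathcal W\subseteq[0,1]^P$, and a finite set of records satisfying Assumption 2 with $\Delta=\sqrt P$, for which the following holds. For the loss $|x^{\mathsf T}w-y|$ and $R=0$, every $n$-round $\varphi$-zCDP protocol has an input on which*

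$$\mathbb E\,F(\widehat w)-\min_{\mathcal W}F\ge\frac{\vartheta}{CL^5m^2}-\sqrt{\frac P{KM}}. \tag{6}$$

*Proof.* See Appendix E.

The instance is a chain of $m$ secrets. The records linking two consecutive secrets are almost useless to a private protocol until the first of the two has been learned. One factor $1/m$ in (6) is the weight of a link. The other is the probability that a record passes a hash test, which prevents errors from being amplified along the chain.

Placing alternate links at distant clients follows [10, 11]. Hiding one secret behind another follows masked parity [16] and private pointer chasing [17]. The correlation estimate for parities adapts the statistical query argument of [18].

**Corollary II.** *Fix $\vartheta>0$, and let $M_k=M$, $\varphi_k=1$ and $n\ge D$. Suppose that the graph contains two sets of at least $\vartheta K$ clients at distance at least $\vartheta D$. Suppose also that $K\ge C_\vartheta(Mn/D)^C$, where $C_\vartheta$ depends only on $\vartheta$. Over problems satisfying Assumptions 1 and 2 with $P\le K^{1/4}$ and $\Delta\le K^{1/8}$, the minimax expected excess loss of $n$-round zCDP protocols is $\Theta_\vartheta((D/n)^2)$.*

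*Proof.* For large enough constants in the condition on $K$, the privacy term in (5) is $O(K^{-1/8})=O((D/n)^2)$.

For the lower bound, use Theorem III with $L=96$. Here $m\le5n/(\vartheta D)$, so the condition on $K$ gives $P\le K^{1/4}$. The subtracted term in (6) is then at most $K^{-3/8}$, which is at most half of the first term. ∎

The graph condition holds with an absolute $\vartheta$ for complete graphs, stars, paths, rings and square grids.

## 6. Conclusions and Future Directions

Linear models with convex Lipschitz losses and bounded predictions can be learned under a fixed zCDP budget with optimization error $O((D/n)^2)$. In the unit-ball setting, the privacy error has the order known from [3, 4], up to logarithms. In the many-client regime of Corollary II, the rate is optimal among all zCDP protocols.

The lower bound uses a constructed polytope with large $\Delta$, so a faster rate in the unit-ball setting is not excluded. It also does not cover a few clients with very large data sets. A further open question is whether the $P\times P$ messages can be compressed without losing the rate.

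## Appendix A. Proof of Lemma I

The function $g'$ in (2) is odd and continuous. Its slope is $1/(a+\mu)$ for $|r|<a$ and $\mu/(|r|+\mu)^2\le1/(a+\mu)$ for $|r|>a$. This proves convexity and smoothness of $G$.

Since $\psi'(r)=r/(|r|+\mu)$, we have $g'=\psi'$ for $|r|\ge a$ and $0\le g'\le\psi'$ on $[0,a]$. Hence $g\ge\psi$, with equality for $|r|\ge a$. Equality holds in particular at $r(c)$.

For (3), write $r=r(w)$ and $s=g'(r)$. The tangent to $g$ at $r$ lies below $g$ at both points $\pm a$. Therefore

$$g(r)-sr\le\psi(a)-|s|a .$$

Also $|r(u)|\le a+|r(v)|/2$, so

$$g(r)+s\,(r(u)-r)\le\psi(a)+\tfrac12|s|\,|r(v)| .$$

Now $|s|\le1-\mu/(|r|+\mu)$, and

$$\psi(a)=\psi(2a)-a+\mu\log\frac{\mu+2a}{\mu+a}\le\psi(r(c))-\tfrac12|r(c)|+\mu. \tag{7}$$

Average these inequalities and add $R(u)\le(R(c)+R(v))/2$ to obtain (3).

For (4), the difference $|r(v)-r(c)|=|x^{\mathsf T}(v-c)|$ is at most $2$. It is also at most $|r(v)|+|r(c)|$. Since $a+\mu\ge(|r(c)|+\mu)/2$,

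$$\|u-c\|_H^2=\frac14\operatorname{Av}\frac{(r(v)-r(c))^2}{a+\mu}\le\operatorname{Av}\frac{|r(v)|+|r(c)|}{|r(c)|+\mu}\le\frac{\kappa_\mu(c;v)}\mu+1.\qquad∎$$

## Appendix B. Proof of Lemma II

(a) Let $v$ minimize $F$, and let $u=(c+v)/2$. Since $\psi$ is even and $1$-Lipschitz, $\psi(r(u))\le\psi(a)+|r(v)|/2$. By (7),

$$\min_{\mathcal W} F_\mu\le F_\mu(u)\le F_\mu(c)-\tfrac12e(c)+\mu .$$

(b) Put $Q=(|r(w_\mu^*)|+\mu)/(|r(c)|+\mu)$. Then

$$F(c)-F(w_\mu^*)=d_\mu(c)-\mu\operatorname{Av}\log Q .$$

Use $\log Q\le Q/128+4$ and $\mu\operatorname{Av}Q\le\kappa_\mu(c;w_\mu^*)+\mu$.

(c) The difference $\log(1+|r|/(\tau\mu))-\log(1+|r|/\mu)$ lies in $[0,\log(1/\tau)]$. Hence

$$0\le(1-\tau)F+\tau F_\mu-F_{\tau\mu}\le\tau\mu\log(1/\tau)\le(1-\tau)\mu .$$

Together with (a), this gives

$$d_{\tau\mu}(c)\le(1-\tau)e(c)+\tau d_\mu(c)+(1-\tau)\mu\le(2-\tau)d_\mu(c)+3(1-\tau)\mu.\qquad∎$$

## Appendix C. Proof of Lemma III

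Write $\nabla_i=\nabla G(w_i)$, and define

$$U_i(z)=\sum_{l=2}^i l\,\big(\langle\widehat g_l,z\rangle+R(z)\big)+4\|z-c\|_S^2 .$$

The point $z_i$ minimizes $U_i-i\langle\widehat g_i-\widehat g_{i-1},\cdot\rangle$ on $\mathcal W$. By strong convexity, every $z\in\mathcal W$ satisfies

$$\begin{aligned}U_i(z)&\ge U_i(z_i)+i\langle\widehat g_i-\widehat g_{i-1},z-z_i\rangle+4\|z-z_i\|_S^2\\&\ge U_i(z_i)-\frac{i^2}{16}\|\widehat g_i-\widehat g_{i-1}\|_{S^{-1}}^2 .\end{aligned}$$

Moreover, $U_i(z_i)\ge\min U_{i-1}+i(\langle\widehat g_i,z_i\rangle+R(z_i))$ and $\min U_1=0$. Sum over $i$ and use $\min U_t\le U_t(u)$ to get

$$\begin{aligned}&\sum_{i=2}^t i\big(\langle\widehat g_i,z_i-u\rangle+R(z_i)-R(u)\big)\\&\qquad\le4\|u-c\|_S^2+\sum_{i=2}^t\frac{i^2}8\Big(\|\nabla_i-\nabla_{i-1}\|_{S^{-1}}^2+\|\xi_i-\xi_{i-1}\|_{S^{-1}}^2\Big).\end{aligned} \tag{8}$$

The function $G$ is convex and $1$-smooth with respect to $\|\cdot\|_S$ on $\mathbb R^P$. By [19, Theorem 2.1.5],

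$$G(w_i)-G(w_{i-1})\le\langle\nabla_i,w_i-w_{i-1}\rangle-\tfrac12\|\nabla_i-\nabla_{i-1}\|_{S^{-1}}^2 .$$

We have $A_{i-1}(w_i-w_{i-1})=i(z_i-w_i)$, and $A_{i-1}/2\ge i^2/8$ for $i\ge2$. Thus

$$A_iG(w_i)-A_{i-1}G(w_{i-1})\le i\big(G(w_i)+\langle\nabla_i,z_i-w_i\rangle\big)-\frac{i^2}8\|\nabla_i-\nabla_{i-1}\|_{S^{-1}}^2 .$$

Sum this over $2\le i\le t$, add $A_tR(w_t)\le R(c)+\sum_{i=2}^t iR(z_i)$, and apply (8). The gradient differences cancel.

The terms $i\langle\xi_i,u-z_i\rangle$ have mean zero, because $z_i$ is determined before $\xi_i$ is drawn. The other noise terms have total expectation at most

$$\sum_{i=2}^t\frac{i^2}8\cdot\frac{2V}\lambda\le\frac{A_tTV}{4\lambda}.\qquad∎$$

## Appendix D. Proof of Lemma IV

A $P\times P$ matrix of independent standard Gaussians has norm greater than $2\sqrt P+s$ with probability at most $e^{-s^2/2}$ [20, Theorem II.13]. The averaged matrix noise has entries of standard deviation $2\sigma/(\mu\sqrt\beta)$.

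Take $s=2\sqrt J$. Except with probability $e^{-2J}\le\mu$, the noise has norm at most $\lambda$, and so

$$H+\lambda I\preceq S\preceq H+3\lambda I .$$

The exceptional event contributes at most $4\mu$ to either expectation in the lemma. Condition from now on on a matrix $S$ satisfying this display.

Fix $v\in\mathcal W$, let $u=(c+v)/2$, and let $t>T/2$. Then $A_t\ge T^2/8\ge512/\mu$. By (4) and $\|u-c\|\le\Delta$,

$$\frac{4\|u-c\|_S^2}{A_t}\le\frac{\kappa_\mu(c;v)+\mu+3\lambda\mu\Delta^2}{128}\le\frac{\kappa_\mu(c;v)}{128}+C\varepsilon .$$

Also,

$$\frac{TV}{4\lambda}\le\frac{\mu T^2\gamma}{6\sqrt\beta}\le C\varepsilon .$$

Insert (3) into Lemma III, and use $G+R\ge F_\mu$ with equality at $c$. With $\theta_t=(1-1/A_t)/2\in[1/3,1/2]$, we obtain

$$\mathbb E\,d_\mu(w_t)+\frac1{2A_t}\sum_{i=2}^t i\,\mathbb E\,\kappa_\mu(w_i;v)\le d_\mu(c)-\theta_t\big(F(c)-F(v)\big)+\frac{\kappa_\mu(c;v)}{128}+C\varepsilon. \tag{9}$$

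For the first claim, take $v=w_\mu^*$ and discard the nonnegative sum in (9). Apply Lemma II(b), and average over $t>T/2$.

For the second claim, take $t=T$. Use $d_\mu(w_T)\ge0$ and $F(c)-F(v)\ge-2\mu$. Every index $i>T/2$ is at least $(T+1)/2$, so

$$\sum_{i=2}^T i\,\mathbb E\,\kappa_\mu(w_i;v)\ge\frac{A_T}2\,\mathbb E\,\kappa_\mu(c^+;v).$$

Substituting into (9) and multiplying by $4$ completes the proof. ∎

## Appendix E. Proof of Theorem III

Symbols introduced in this appendix are local to it.

### E.1. The instance

Let $b=2^p$ be the power of two in $[16m(L+1)^2,\,32m(L+1)^2)$. Set

$$q_0=(M+1)(p+1)+L,\qquad \delta=\frac1{8mKMe^\varphi},\qquad q=\lceil e\,q_0\,\delta^{-4/L}\rceil .$$

Fix a list $\mathcal H$ of $3bq$ linear maps $\mathbb F_2^q\to\mathbb F_2^p$ such that each nonzero vector is sent to zero by at most a fraction $2/b$ of them. Such a list exists. For independent random maps, Chernoff's inequality bounds the failure probability at one vector by $e^{-q}$, and there are fewer than $2^q$ vectors to consider.

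A *seed* is a tuple $\omega=(h,u,I,h',\chi,j)$ with

- $h,h'\in\mathcal H$ and $u,\chi\in\mathbb F_2^p$;
- $I$ an $L$-element subset of $\{1,\dots,q\}$;
- $j\in\{0,\dots,L+1\}$.

For $z,z'\in\mathbb F_2^q$, define

$$N_\omega(z,z')=\sum_{l\in I}z_l+[\chi\cdot h'(z')],\qquad f_\omega(z,z')=\mathbf 1\{h(z)=u\}\,\frac{(N_\omega(z,z')-j)^2-1}{10L^2}.$$

The bracket is an inner product over $\mathbb F_2$. The $L+1$ bits in $N_\omega$ are added as integers.

**Features and domain.** For $\mathbf z=(z_0,\dots,z_m)$ with $z_0=0$, let $\Phi(\mathbf z)$ list all products

$$\mathbf 1\{h(z_{i-1})=u\}\;t\,t' .$$

Here $1\le i\le m$, $h\in\mathcal H$ and $u\in\mathbb F_2^p$. Each of $t,t'$ ranges over the constant $1$, the $q$ bits of $z_{i-1}$, and the $b|\mathcal H|$ bits $[\chi\cdot h'(z_i)]$. The number of coordinates is

$$P\le48mb^6q^3\le(mML)^C(Ke^\varphi)^{12/L}.$$

Let $\mathcal W\subseteq[0,1]^P$ be the convex hull of the points $\Phi(\mathbf z)$. Expanding the square gives vectors $x_{i,\omega}$ with

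$$x_{i,\omega}^{\mathsf T}\Phi(\mathbf z)=f_\omega(z_{i-1},z_i),\qquad \|x_{i,\omega}\|_1\le\frac{(2L+2)^2+1}{10L^2}\le1 .$$

The admissible records have $x=x_{i,\omega}$ or $x=0$, and $y\in\{0,1\}$. They satisfy Assumption 2.

**Data.** Put $s_0=0$, and draw the secrets $s_1,\dots,s_m$ independently and uniformly from $\mathbb F_2^q$. Write $\mathbf s=(s_0,\dots,s_m)$.

Call the two client sets $\mathcal A$ and $\mathcal B$. Give each *link* $i=1,\dots,m$ its own $N_0=\lfloor\vartheta KM/m\rfloor$ record slots. These lie in $\mathcal A$ for odd $i$ and in $\mathcal B$ for even $i$. A slot of link $i$ holds $x_{i,\omega}$ for a random seed $\omega$, and unused slots hold $x=0$. Seeds are independent given $\mathbf s$, and labels are independent fair bits.

A *null* seed is uniform. A *live* seed of link $i$ has density $1+\Lambda_{s_{i-1}}$ with respect to the uniform law, where

$$\Lambda_s(\omega)=-\mathbf 1\{h(s)=u\}\,(-1)^{N_\omega(s,s_i)-j}.$$

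This is a density because $L$ is even, so the parity of a uniform $j$ is uniform. On a live seed, either the indicator vanishes or $N_\omega(s_{i-1},s_i)-j$ is odd. Hence

$$x_{i,\omega}^{\mathsf T}\Phi(\mathbf s)\in[0,1]. \tag{10}$$

Let $Q_i$ be the experiment in which links $1,\dots,i$ are live and the others are null. The hard distribution is $Q_m$.

We write transcript laws as mass functions. Only finitely many inputs occur, so the same argument applies to general messages with densities in place of masses.

### E.2. One client reveals little about a locked link

**Lemma V.** *Fix $s_i$, and let $s=s_{i-1}$ be uniform. Consider two experiments in which one client's seeds of link $i$ are all null and all live, respectively. Suppose that the remaining data have the same law in both and are independent of $s$ and these seeds. Then the two laws of $(s,\Pi)$ are within $L^1$ distance $M\delta e^\varphi$.*

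*Proof.* Change the at most $M$ seeds one at a time, and let $\omega$ be the seed being changed. Let $O$ consist of all other seeds and all labels, together with the values of $h(s)$ and $\mathbf 1_I\cdot s$ for each of the client's other live seeds of link $i$.

The densities of those seeds depend on $s$ only through these values. Given $O$, the key $s$ is therefore uniform on an affine subspace. That subspace is defined by a space $\mathcal U$ of linear forms of dimension at most $(M-1)(p+1)$.

For independent null seeds $\omega,\widetilde\omega$, put

$$\Gamma(\omega,\widetilde\omega)=\mathbb E[\Lambda_s(\omega)\Lambda_s(\widetilde\omega)\mid O]\in[-1,1].$$

Expand the two indicators in characters of $\mathbb F_2^q$. This shows that $\Gamma=0$ unless

$$\mathbf 1_I+\mathbf 1_{\widetilde I}\in\mathcal U+\operatorname{rowspace}(h)+\operatorname{rowspace}(\widetilde h).$$

The space on the right has dimension at most $q_0$. Each of its cosets projects injectively onto some set of $q_0$ coordinates. A coset thus contains at most $\sum_{l\le L}\binom{q_0}l\le(eq_0/L)^L$ vectors of weight $L$.

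The set $I$ is uniform among $\binom qL\ge(q/L)^L$ possibilities, independently of $h,\widetilde h,\widetilde I$. Hence

$$\mathbb E\,\Gamma^2\le(eq_0/q)^L\le\delta^4 .$$

For any function $\phi$ of the seed, Cauchy–Schwarz gives

$$\mathbb E\big[(\mathbb E_\omega\Lambda_s(\omega)\phi(\omega))^2\mid O\big]=\mathbb E_{\omega,\widetilde\omega}[\phi(\omega)\phi(\widetilde\omega)\Gamma]\le\delta^2\,\mathbb E_\omega\phi(\omega)^2, \tag{11}$$

where $\mathbb E_\omega$ is the uniform average.

Let $p_\omega(\pi)$ be the probability of transcript $\pi$ given $\omega$ and the data in $O$. Fix any seed $\omega_0$. The privacy bound at order $2$ says that $\sum_\pi p_\omega(\pi)^2/p_{\omega_0}(\pi)\le e^{2\varphi}$.

By (11) and another application of Cauchy–Schwarz, the conditional $L^1$ distance caused by changing this seed is

$$\begin{aligned}\sum_\pi\mathbb E\Big[\big|\mathbb E_\omega\Lambda_s(\omega)p_\omega(\pi)\big|\ \Big|\ O\Big]&\le\delta\sum_\pi\big(\mathbb E_\omega p_\omega(\pi)^2\big)^{1/2}\\&\le\delta\Big(\mathbb E_\omega\sum_\pi\frac{p_\omega(\pi)^2}{p_{\omega_0}(\pi)}\Big)^{1/2}\le\delta e^\varphi .\end{aligned}$$

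Average over $O$ and sum over the changed seeds. ∎

### E.3. The last secret stays hidden

**Lemma VI.** *The laws of $(\mathbf s,\Pi)$ under $Q_m$ and $Q_{m-1}$ are within total variation distance $1/8$.*

*Proof.* Pad the protocol with empty rounds and split it into $\lceil n/D_0\rceil$ blocks of $D_0$ rounds. Split each block into two *stages*. A message sent by client $k$ in round $l\in\{1,\dots,D_0\}$ of the block belongs to the first stage if $\operatorname{dist}(k,\mathcal B)\le D_0-l$. Otherwise it belongs to the second stage.

A message depends only on earlier activity of its sender and the sender's neighbors. The whole first stage can therefore be generated before the second. Clients in $\mathcal A$ are silent in the first stage, and clients in $\mathcal B$ are silent in the second. We obtain $m-1$ stages, and the holders of link $t$ are silent in stage $t$.

Let $\Pi_t$ consist of the public coins and the first $t$ stages. Let $\epsilon_t$ be the total variation distance between the laws of $(\mathbf s,\Pi_t)$ under $Q_{t+1}$ and $Q_t$. Then $\epsilon_0=0$. We show that $\epsilon_t\le\epsilon_{t-1}+1/(8m)$ for $1\le t\le m-1$.

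Given $\mathbf s$, the clients' data and private coins are independent. The probability of a partial transcript thus factors as

$$Q_i(\pi\mid\mathbf s)=Z_0(\pi)\prod_{k=1}^K Z_k^i(\pi). \tag{12}$$

Here $Z_0$ is the probability of the public coins. The factor $Z_k^i$ is the probability that client $k$ sends its messages in $\pi$ when given its incoming messages in $\pi$.

The experiments $Q_t$ and $Q_{t-1}$ differ only in the factors of the holders of link $t$. Those factors do not change during stage $t$. Summing the other factors over the messages of that stage shows that the distance between $Q_t$ and $Q_{t-1}$ on $(\mathbf s,\Pi_t)$ is still $\epsilon_{t-1}$.

For each holder $k$ of link $t+1$, put $\rho_k=Z_k^{t+1}(\Pi_t)/Z_k^t(\Pi_t)$. Set $\rho_k=1$ if the denominator vanishes. By (12),

$$\epsilon_t=\mathbb E_{Q_t}\Big(1-\prod_k\rho_k\Big)_+\le\mathbb E_{Q_t}\min\Big\{1,\sum_k|1-\rho_k|\Big\}\le\epsilon_{t-1}+\sum_k\mathbb E_{Q_{t-1}}|1-\rho_k| .$$

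Such a client holds no record of link $t$, so $Z_k^t=Z_k^{t-1}$. Consequently, $\mathbb E_{Q_{t-1}}|1-\rho_k|$ is at most the $L^1$ distance on $(\mathbf s,\Pi_t)$ between $Q_{t-1}$ and the same experiment with only client $k$'s seeds of link $t+1$ made live.

All remaining data in these two experiments are independent of the key $s_t$. Condition on the other secrets and apply Lemma V. The sum is at most $KM\delta e^\varphi=1/(8m)$, as required. ∎

### E.4. An accurate model reveals the last secret

Work under $Q_m$. Call a seed of link $i$ *marked* if

$$u=h(s_{i-1})\qquad\text{and}\qquad j=\sum_{l\in I}(s_{i-1})_l+1-[\chi\cdot h'(s_i)] .$$

A marked seed has $f_\omega(s_{i-1},s_i)=0$. A live seed is marked with probability $2/(b(L+2))$. Conditionally on being marked, $(h,I,h',\chi)$ is uniform.

For a candidate $\mathbf z$, define

$$E_i(\mathbf z)=\mathbb E\big[-10L^2f_\omega(z_{i-1},z_i)\ \big|\ \mathbf s,\ \omega\text{ marked}\big].$$

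There are two cases.

- If $z_{i-1}=s_{i-1}$, the integrand is $\mathbf 1\{\chi\cdot h'(z_i)\ne\chi\cdot h'(s_i)\}$. Hence $E_i=0$ when $z_i=s_i$, and $E_i\ge(1-2/b)/2\ge1/4$ otherwise.
- If $z_{i-1}\ne s_{i-1}$, then $h(z_{i-1})=u$ with probability at most $2/b$. Hence $E_i\ge-2(L+1)^2/b\ge-1/(8m)$.

Since $z_0=s_0$, a mismatch $z_m\ne s_m$ forces an index $i$ with $z_{i-1}=s_{i-1}$ and $z_i\ne s_i$. Therefore

$$\sum_{i=1}^mE_i(\mathbf z)\ge\tfrac14\mathbf 1\{z_m\ne s_m\}-\tfrac18,\qquad \sum_{i=1}^mE_i(\mathbf s)=0. \tag{13}$$

Give a record the sign $\varsigma=+1$ if it is unmarked and has label $0$, and $\varsigma=-1$ otherwise. By (10), and because marked records have prediction zero, $\varsigma$ is a subgradient of $|\cdot-y|$ at $x^{\mathsf T}\Phi(\mathbf s)$. So

$$\bar g=\frac1{KM}\sum_{\text{records}}\varsigma\,x$$

is a subgradient of $F$ at $\Phi(\mathbf s)$.

Averaging $\varsigma$ over the label gives $-\mathbf 1\{\text{marked}\}$. It follows that

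$$\mathbb E[\bar g\mid\mathbf s]^{\mathsf T}\Phi(\mathbf z)=\eta\sum_{i=1}^mE_i(\mathbf z),\qquad \eta=\frac{N_0}{KM}\cdot\frac{2}{10L^2b(L+2)}\ge\frac{\vartheta}{CL^5m^2}.$$

The records are independent given $\mathbf s$ and have $\|x\|\le1$. Thus

$$\mathbb E\big\|\bar g-\mathbb E[\bar g\mid\mathbf s]\big\|_1\le\sqrt{P/(KM)} .$$

Write the output $\widehat w$ as a convex combination of the points $\Phi(\mathbf z)$ by a fixed measurable rule, and draw $\mathbf z$ with those weights. Under $Q_{m-1}$, the transcript is independent of $s_m$. Lemma VI therefore gives, under $Q_m$,

$$\Pr(z_m=s_m)\le2^{-q}+\tfrac18\le\tfrac14 .$$

Using (13) and $\|\widehat w-\Phi(\mathbf s)\|_\infty\le1$, we conclude that

$$\mathbb E\big[F(\widehat w)-F(\Phi(\mathbf s))\big]\ge\mathbb E\langle\bar g,\widehat w-\Phi(\mathbf s)\rangle\ge\eta\Big(\frac3{16}-\frac18\Big)-\sqrt{\frac P{KM}} .$$

Since $\Phi(\mathbf s)\in\mathcal W$, some input in the support of $Q_m$ satisfies (6). ∎

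## References

[1] F. Gauthier, C. Gratton, N. K. D. Venkategowda, S. Werner, Private networked federated learning for nonsmooth objectives, arXiv:2306.14012, 2023.

[2] M. Bun, T. Steinke, Concentrated differential privacy: simplifications, extensions, and lower bounds, TCC, 2016.

[3] A. Lowy, M. Razaviyayn, Private federated learning without a trusted server: optimal algorithms for convex losses, ICLR, 2023.

[4] C. Gao, A. Lowy, X. Zhou, S. J. Wright, Private heterogeneous federated learning without a trusted server revisited: error-optimal and communication-efficient algorithms for convex losses, ICML, 2024.

[5] A. Koskela, T. Kulkarni, E. Raninen, Federated differentially private optimization via low-rank preconditioning, arXiv:2610.31069, 2026.

[6] Y. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming 103 (2005) 127–152.

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, NeurIPS, 2020.

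[8] A. Ene, A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, arXiv:1902.06391, 2019.

[9] T. Kathuria, Y. P. Liu, A. Sidford, Unit capacity maxflow in almost $O(m^{4/3})$ time, FOCS, 2020. See also arXiv:2003.08929.

[10] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for non-smooth distributed optimization in networks, NeurIPS, 2018.

[12] Y. Dagan, V. Feldman, Interaction is necessary for distributed learning with privacy or communication constraints, STOC, 2020.

[13] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, ICML, 2019.

[14] P. Joulani, A. Raj, A. György, C. Szepesvári, A simpler approach to accelerated optimization: iterative averaging meets optimism, ICML, 2020.

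[15] S. Shalev-Shwartz, S. Ben-David, Understanding Machine Learning, Cambridge University Press, 2014.

[16] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith, What can we learn privately?, SIAM Journal on Computing 40 (2011) 793–826.

[17] M. Joseph, J. Mao, A. Roth, Exponential separations in local differential privacy, SODA, 2020.

[18] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, STOC, 1994.

[19] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[20] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, 2001.
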